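# Trading Samples for Depth in Policy Sensitivity Estimation via Trajectory Stitching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-depth policy sensitivity predicts how a policy should respond to a change in another agent's behavior by expanding a model to depth $T$ around $N$ sampled states. Its error stops improving as $N$ grows. We ask whether the data force this plateau, or whether samples can be traded for depth. We determine the exchange rate for environments with $n$ states, bounded inflow, and unknown initial probabilities confined to a range of ratio $C$. When $n^{1-1/k}\ll N\ll n^{1-1/(k+1)}$ and $n\to\infty$, the minimax error of the discounted sensitivity is $\lambda^k$, up to factors polynomial in $k$, where

$$\frac{1-\lambda}{1+\lambda}=\frac1{\sqrt C}\cdot\frac{1-\gamma^T}{1+\gamma^T}.$$

Without discounting, there is a sharp threshold at horizon $kT/\sqrt C$. Our estimator uses one sampled $T$-stage segment per initial state and needs no transition model or critic. The matching lower bounds hold even with exact local models, an exact critic, and a stationary initial distribution.

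## I. Introduction

A policy trained against one opponent or teammate must be corrected when that agent's behavior changes. To first order, the correction is given by the policy sensitivity, which is determined by two second derivatives of the expected return. These derivatives couple decisions that may lie far apart in time.

Shi, Shishika, and Wang [1] estimate them locally. They sample $N$ initial states, propagate derivatives through the model for $T$ stages from each, freeze a critic at the boundary, and average. Their truncation bounds decay like $\gamma^T$, up to polynomial factors. In their experiments the error is nearly flat in $N$, at a height set by $T$.

Averaging discards some information. When one expansion ends where another begins, the two together describe $2T$ stages. Such coincidences appear long before most states have been visited. They favor states that are likely to be sampled, however, and the sampling probabilities cannot be learned from so few observations. We ask how much depth can nevertheless be recovered.

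*Literature review:* Pooling trajectories at shared states underlies efficient tabular policy evaluation [2] and the statistical advantage of temporal-difference learning [3]. Those guarantees concern data that visit the relevant states repeatedly. For an arbitrary distribution on $n$ categories, even a one-step causal problem requires order $n/\log n$ samples [4]. We study sample sizes polynomially smaller than $n$.

The closest precedent is the work of Kong and Valiant [5]. They estimate the unexplained variance of a $d$-dimensional regression from about $d^{1-1/k}$ samples, with error exponentially small in $k$, by approximating the inverse of a symmetric matrix through its spectrum. We borrow the strategy of combining unbiased higher-order statistics [5], [6] with moment-matching lower bounds [7], [8]. In our problem the dynamics are not reversible, and a separate unknown weight enters at each junction between segments. The approximation problem is therefore multivariate.

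Truncating a product of power series at a total degree is an idea from Sherstov's construction of robust polynomials [9]. We find a series for which it gives the optimal exponential rate. The corresponding one-variable threshold is classical in the theory of incomplete polynomials [10]. Our lower bound uses the coefficients of powers of a Blaschke factor, studied in detail in [11], and a two-lane parity gadget familiar from streaming lower bounds [12]. The facts we need from these areas are proved below.

***Contributions:*** (i) *Stitched sensitivity estimation.* We give a model-free estimator that passes below the finite-depth plateau while observing a vanishing fraction of the states. (ii) *Lower bounds.* We bound the error of every estimator that reads only the local models and critic used in [1]. (iii) *Exact exchange rate.* The bounds match in their exponential rate with discounting, and in their horizon threshold without it.

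## II. Problem Formulation

### A. Two-Agent MDP and Policy Sensitivity

We use the model of [1], with finite action sets and a state set $\mathcal S$ of size $n$. The initial state has law $\rho_0$. At stage $t$, the learner draws $a_{\mathsf L,t}\sim\pi_\theta(\cdot\mid s_t)$, and the state moves to $\tilde s_t\sim P^{\mathsf L}(\cdot\mid s_t,a_{\mathsf L,t})$. The other agent draws $a_{\mathsf O,t}\sim\psi(\cdot\mid\tilde s_t;\kappa)$, and the state moves to $s_{t+1}\sim P^{\mathsf O}(\cdot\mid\tilde s_t,a_{\mathsf O,t})$. With $r_t=r(s_t,a_{\mathsf L,t},s_{t+1})$ and $\gamma\in(0,1]$, the objective is

$$J(\theta;\kappa)=\mathbb E_{\theta,\kappa}\sum_{t<H}\gamma^t r_t .$$

We allow $H=\infty$ when $\gamma<1$. All derivatives are evaluated at a reference pair $(\theta_{\rm old},\kappa_{\rm old})$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Define

$$\mathbf H=\nabla^2_{\theta\theta}J,\qquad \mathbf M=\nabla^2_{\theta\kappa}J,\qquad \mathbf S=-\mathbf H^{-1}\mathbf M .$$

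The first-order response to a behavioral change $\Delta\kappa$ is $\theta_{\rm old}+\mathbf S\Delta\kappa$.

Fix $m\in(0,1/2]$ and $\Lambda\ge1$. Also fix $\alpha,\beta$ with either $0<\alpha<1<\beta$ or $\alpha=\beta=1$.

**Assumption 1 (Regularity and Coverage).**

(i) The rewards satisfy $|r|\le1$. Both policies are positive and twice continuously differentiable near the reference pair. At that pair, $\|\nabla_\theta\pi\|\le\pi$, $\|\nabla^2_{\theta\theta}\pi\|\le\pi$, and $\|\nabla_\kappa\psi\|\le\psi$.

(ii) $\nabla_\theta J=0$ and $\mathbf H\preceq-mI$.

(iii) The *weight* $w(s):=n\rho_0(s)$ lies in $[\alpha,\beta]$ for every $s$.

(iv) The column sums of the reference state-transition matrix are at most $\Lambda$.

Any finite bounds in (i) can be made equal to one by rescaling. Condition (ii) is strict local optimality, and (iii) is an exploring-starts condition. Condition (iv) holds if every state has at most $\Lambda$ predecessors. It also holds, with $\Lambda=\beta/\alpha$, if $\rho_0$ is stationary. Throughout, we write

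$$C=\frac\beta\alpha,\qquad q=\frac{\sqrt C-1}{\sqrt C+1},\qquad B(z)=\frac{z-q}{1-qz}. \tag{1}$$

### B. Depth-$T$ Data

The estimator knows $\mathcal S$, the two policy families, the reference pair, $\gamma$, $H$, and the constants above. It does not know $\rho_0$, the physical kernels, or the rewards. It receives $N$ independent states from $\rho_0$, with one of two kinds of data.

- *Segment data* consist of one sampled $T$-stage reference trajectory from each initial state, including intermediate states, actions, and rewards.
- *Tree data* consist of the exact kernels and rewards on every transition that can occur within $T$ stages of a sampled state. They also include the exact reference value function at every state and stage.

The estimator of [1], with an exact critic, is a function of tree data.

Let $\mathcal R^{\rm seg}(n,N)$ and $\mathcal R^{\rm tree}(n,N)$ be the corresponding minimax errors $\inf_{\widehat{\mathbf S}}\sup\mathbb E\|\widehat{\mathbf S}-\mathbf S\|$. The infimum is over possibly randomized estimators. The supremum is over all $n$-state environments satisfying Assumption 1, with parameters of any dimension. A segment can be simulated from a tree, so $\mathcal R^{\rm tree}\le\mathcal R^{\rm seg}$.

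### C. Problem of Interest

We say that $N=N(n)$ has *level* $k\ge1$ if

$$N/n^{1-1/k}\to\infty\qquad\text{and}\qquad N/n^{1-1/(k+1)}\to0 .$$

Let $\mathcal R_k$ denote any limit point, as $n\to\infty$, of either minimax error along a sequence of level $k$. Our bounds hold for every such choice.

**Problem 1 (Trading Samples for Depth).** For a fixed depth $T$, determine how fast $\mathcal R_k$ decreases with $k$, and construct an estimator that attains this rate.

**Remark 1 (Scope).** An agent that can query the model at states of its choice can simply extend its rollouts. Problem 1 asks what the expansions already made can reveal. It also covers logged fragments, for which no continuation is available.

## III. Method

We first join segments at coinciding states. This gives unbiased estimates of returns distorted by powers of the unknown weights. We then combine these estimates so that the distortion nearly cancels.

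### A. Stitched Derivative Decomposition

Divide the horizon into blocks $I_\ell=\{t<H:\ell T\le t<(\ell+1)T\}$, and put

$$\Gamma_\ell=\sum_{t\in I_\ell}(t+1)^2\gamma^t,\qquad \Gamma=\sum_{\ell\ge0}\Gamma_\ell .$$

The likelihood ratio of a trajectory through stage $t$ is

$$\mathcal L_t=\prod_{u=0}^{t}\frac{\pi_\theta(a_{\mathsf L,u}\mid s_u)\,\psi(a_{\mathsf O,u}\mid\tilde s_u;\kappa)}{\pi_{\theta_{\rm old}}(a_{\mathsf L,u}\mid s_u)\,\psi(a_{\mathsf O,u}\mid\tilde s_u;\kappa_{\rm old})}.$$

Let $G_\ell=\sum_{t\in I_\ell}\gamma^tr_t\mathcal L_t$, and let $\nabla^2$ stand for either $\nabla^2_{\theta\theta}$ or $\nabla^2_{\theta\kappa}$. By the product rule, $\nabla^2\mathcal L_t$ is a sum of $(t+1)^2$ terms of norm at most one. Hence

$$\nabla^2J=\sum_{\ell\ge0}\mathbb E_{\rm old}[\nabla^2G_\ell],\qquad \|\nabla^2G_\ell\|\le\Gamma_\ell . \tag{2}$$

For $H=\infty$, termwise differentiation is valid because the derivatives of $\mathbb E_{\theta,\kappa}r_t$ grow polynomially in $t$, locally uniformly in the parameters.

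Let $\mathbf j=(j_1,\dots,j_\ell)$ consist of positive integers with $|\mathbf j|:=\sum_i j_i\le k-1$. The empty index, with $\ell=0$, is allowed. A *$\mathbf j$-tuple* consists of $1+|\mathbf j|$ segments: a root $\xi_0$ and, for each $i=1,\dots,\ell$, a link $\xi_i$ and $j_i-1$ witnesses.

The tuple *matches* if, for every $i$, the link $\xi_i$ and its witnesses all start at the last state of $\xi_{i-1}$. In that case $\xi_0\cdots\xi_\ell$ is a trajectory. The witnesses serve only to produce extra powers of the weights.

Split the data into $k$ batches of size $N'=\lfloor N/k\rfloor$, and assign a different batch to each position in the tuple. Let $\widehat J_{\mathbf j}(\theta;\kappa)$ be the average, over all resulting tuples, of

$$n^{|\mathbf j|}\,\mathbf 1\{\text{match}\}\,G_\ell(\xi_0\cdots\xi_\ell). \tag{3}$$

**Lemma 1.** Under Assumption 1, for $N\ge k$,

$$\mathbb E[\nabla^2\widehat J_{\mathbf j}]=\mathbb E_{\rm old}\Big[\nabla^2G_\ell\prod_{i=1}^{\ell}w(s_{iT})^{j_i}\Big], \tag{4}$$

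$$\mathbb E\big\|\nabla^2\widehat J_{\mathbf j}-\mathbb E[\nabla^2\widehat J_{\mathbf j}]\big\|^2\le A_0\Big(\frac1N+\frac{n^{k-1}}{N^k}\Big), \tag{5}$$

where $A_0$ depends only on $k,T,\beta,\Lambda$.

The proof is in the Appendix. The tuples need not be enumerated. One pass through each batch suffices if the accumulated likelihood ratios and their derivatives are stored in a hash table indexed by end state.

### B. Cancelling the Unknown Weights

Call a real polynomial in $w_1,\dots,w_\ell$ *admissible* if it is divisible by $w_1\cdots w_\ell$ and has total degree at most $k-1$. For $\ell\ge k$, only zero is admissible. By Lemma 1, we can estimate the $\ell$th term of (2) with any admissible polynomial inserted. We want that polynomial to be close to one.

Approximating each junction separately to accuracy $1/\ell$ costs degree of order $\ell\log\ell$ when $C>1$. Since $B(1)=1$ and $B'(1)=\sqrt C$, the next lemma shows that degree $(\sqrt C+o(1))\ell$ suffices.

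**Lemma 2.** Let $1<R<1/q$, where $1/0=\infty$. For all $k,\ell\ge1$, there is an explicit admissible polynomial $p_\ell$ with

$$\max_{[\alpha,\beta]^\ell}|1-p_\ell|\le\frac{B(R)^\ell\,R^{1-k}}{R-1}. \tag{6}$$

The construction and proof are in the Appendix.

Given admissible polynomials $p_\ell$, set $p_0=1$. Let $c_{\mathbf j}$ be the coefficient of $w_1^{j_1}\cdots w_\ell^{j_\ell}$ in $p_\ell$, and define $\widehat J=\sum_{\mathbf j}c_{\mathbf j}\widehat J_{\mathbf j}$. Let $\widehat{\mathbf H}$ be the Frobenius projection of $\nabla^2_{\theta\theta}\widehat J$ onto the convex set $\{X:X\preceq-mI\}$. The *stitched estimator* is

$$\widehat{\mathbf M}=\nabla^2_{\theta\kappa}\widehat J,\qquad \widehat{\mathbf S}=-\widehat{\mathbf H}^{-1}\widehat{\mathbf M}. \tag{7}$$

## IV. Sensitivity Error Analysis

### A. Error of the Stitched Estimator

**Theorem 1 (Stitching Error).** Let $e_\ell=\max_{[\alpha,\beta]^\ell}|1-p_\ell|$. Under Assumption 1, for $N\ge k$,

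$$\mathbb E\|\widehat{\mathbf S}-\mathbf S\|\le\frac{m+\Gamma}{m^2}\left[\sum_{\ell\ge1}\Gamma_\ell e_\ell+A\sqrt{\frac1N+\frac{n^{k-1}}{N^k}}\,\right]. \tag{8}$$

The constant $A$ depends only on $k,T,\beta,\Lambda$ and the polynomials. The bracket also bounds the expected errors of $\widehat{\mathbf H}$ and $\widehat{\mathbf M}$.

*Proof.* By (2) and (4),

$$\nabla^2J-\mathbb E[\nabla^2\widehat J]=\sum_{\ell\ge1}\mathbb E_{\rm old}\Big[\big(1-p_\ell(w(s_T),\dots,w(s_{\ell T}))\big)\nabla^2G_\ell\Big].$$

Its norm is at most $\sum_{\ell\ge1}\Gamma_\ell e_\ell$. By (5), the expected fluctuation is at most the second term of the bracket, with $A=\sqrt{A_0}\sum_{\mathbf j}|c_{\mathbf j}|$. Projection does not increase the distance to $\mathbf H$. This proves the last assertion.

To obtain (8), use

$$\widehat{\mathbf S}-\mathbf S=-\widehat{\mathbf H}^{-1}\big[(\widehat{\mathbf M}-\mathbf M)+(\widehat{\mathbf H}-\mathbf H)\mathbf S\big].$$

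The operator norm of $\widehat{\mathbf H}^{-1}$ is at most $1/m$, and $\|\mathbf S\|\le\Gamma/m$. ∎

### B. A Lower Bound for All Estimators

Write $[z^j]f$ for the $j$th Taylor coefficient of $f$, and define

$$\tau_{\ell,k}=\Big(\sum_{j\ge k}\big|[z^j]B(z)^\ell\big|^2\Big)^{1/2}.$$

Since $|B|=1$ on the unit circle, $\tau_{\ell,k}\le1$.

**Lemma 3.** Every univariate polynomial $p(w)$ of degree at most $k-1$ that is divisible by $w^\ell$ satisfies $\max_{[\alpha,\beta]}|1-p|\ge\tau_{\ell,k}$.

The proof is in the Appendix.

**Theorem 2 (Minimax Lower Bound).** There is $c_0>0$, depending only on $\alpha,\beta$, with the following property. If $k,\ell\ge1$, $\ell T<H$, and $N=o(n^{1-1/(k+1)})$, then

$$\liminf_{n\to\infty}\mathcal R^{\rm tree}(n,N)\ge\frac{c_0\,\tau_{\ell,k}}{\ell T+1}\sum_{t=\ell T}^{H-1}\gamma^t. \tag{9}$$

This remains true when the parameters are required to be scalar and $\rho_0$ is required to be stationary for the reference chain.

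*Proof.* We may assume $\tau_{\ell,k}>0$. Put $L=\ell T+1$. Choose an integer $g\ge2\beta$, depending only on $\alpha,\beta$, such that $1+(1-w)/g\in[\alpha,\beta]$ for all $w\in[\alpha,\beta]$.

*The environments.* A *cell* has $2L$ track states $(j,e)$, with position $j\in\mathbb Z_L$ and lane $e\in\{\pm1\}$. It also has $2Lg$ rest states. Its hidden variables are a weight $w\in[\alpha,\beta]$ and signs $\epsilon_0,\dots,\epsilon_{L-1}$, whose product we call $\chi$.

Track states have weight $w$, and rest states have weight $1+(1-w)/g$. The total weight of a cell is therefore $2L(1+g)$, whatever its hidden variables are. Use $\lfloor n/(2L(1+g))\rfloor$ cells, and let the remaining states be rest states of weight one.

Both agents choose actions in $\{\pm1\}$, and the reference pair is $(0,0)$. The policies are

$$\psi=\frac{1+a_{\mathsf O}\kappa}{2},\qquad \pi=\frac{1+a_{\mathsf L}\theta}{2}\ \text{ on tracks},\qquad \pi=\frac{1-a_{\mathsf L}\theta^2/2}{2}\ \text{ at rest states}.$$

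Rest states are absorbing and pay $a_{\mathsf L}/\sum_{t<H}\gamma^t$ per stage.

On a track, the learner's move replaces the lane by $a_{\mathsf L}$ at position $0$, and does nothing elsewhere. The other agent's move is

$$(j,e)\mapsto(j+1,\epsilon_je)\quad(j<L-1),\qquad (L-1,e)\mapsto(0,\epsilon_{L-1}a_{\mathsf O}e).$$

The last transition pays the lane of the new state. The other track transitions pay zero.

At each stage, position $L-1$ of a given track is occupied with probability $2w/n$. If $t\ge\ell T$, the reward collected there is $\chi a_{\mathsf L,t-\ell T}a_{\mathsf O,t}$. If $t<\ell T$, it is proportional to the uniformly distributed initial lane and has mean zero. Thus

$$J(\theta;\kappa)=\mathbf M\theta\kappa-\frac h2\theta^2,\qquad \mathbf M=\frac2n\sum_{\text{cells}}w\chi\sum_{t=\ell T}^{H-1}\gamma^t, \tag{10}$$

where $h$ is the probability of starting at a rest state. We have $1\ge h\ge1-\beta/(1+g)\ge1/2$.

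The reference transition matrix is doubly stochastic on each track. Hence $\rho_0$ is stationary, Assumption 1 holds, and $\mathbf S=\mathbf M/h$.

All reference values are zero, because both actions have mean zero. A tree rooted at $(j,e)$ reveals only its root and the signs $\epsilon_j,\dots,\epsilon_{j+T-1}$, with indices modulo $L$. A tree rooted at a rest state reveals only its root.

*Two priors.* Let $\mathcal P=\operatorname{span}\{w^i:\ell+1\le i\le k\}$. By Lemma 3, the uniform distance on $[\alpha,\beta]$ from the function $w$ to $\mathcal P$ is some $\delta\ge\alpha\tau_{\ell,k}$. The Hahn–Banach and Riesz theorems give a signed measure $\nu$ of total variation one with

$$\int f\,d\nu=0\quad(f\in\mathcal P),\qquad \int w\,d\nu=\delta .$$

Under the prior $\Pi_\pm$, the cells are independent. In each cell, draw $w\sim|\nu|$, set $\chi=\pm\frac{d\nu}{d|\nu|}(w)$, and draw the signs uniformly subject to having product $\chi$. By the law of large numbers, $\mathbf M\to\pm M_*$ in probability, where

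$$M_*=\frac{\delta}{(1+g)L}\sum_{t=\ell T}^{H-1}\gamma^t .$$

*Indistinguishability.* The assignment of samples to cells is independent of the hidden variables. Condition on it. The observations from different cells are then independent under each prior.

Consider a cell receiving $i\le k$ samples. Given its hidden variables, a specified list of roots with $i_1$ entries on the track has probability

$$f(w)=\frac{w^{i_1}\,\big(1+(1-w)/g\big)^{i-i_1}}{(2L(1+g))^{i}} .$$

If these roots leave some sign unrevealed, the revealed signs are uniform and independent of $w$. The outcome then has the same probability under both priors.

If they reveal every sign, then $i_1T\ge L$. Hence $i_1\ge\ell+1$ and $f\in\mathcal P$. For an outcome whose signs have product $\chi_0$, the two probabilities differ by $2^{1-L}\chi_0\int f\,d\nu=0$.

The total variation distance between the two laws of the data is therefore at most the probability that some cell receives $k+1$ samples. This is $O(N^{k+1}/n^k)=o(1)$.

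Under one of the priors, any estimator consequently fails to have the correct sign with probability at least $1/2-o(1)$. Since $|\mathbf S|\ge|\mathbf M|$, its expected error is at least $M_*/2-o(1)$. This proves (9) with $c_0=\alpha/(2+2g)$. ∎

**Remark 2 (Other Adaptation Rules).** The objective (10) is exactly quadratic. For small $\Delta\kappa$, a proposed parameter $\widehat\theta$ loses $\frac h2(\widehat\theta-\mathbf S\Delta\kappa)^2$ in the target environment. The obstruction thus applies to every adaptation rule based on tree data, whether or not it computes a sensitivity.

### C. The Exchange Rate

We now show that the two bounds meet. The limit $n\to\infty$ is taken first, as in the definition of $\mathcal R_k$.

**Theorem 3 (Sample–Depth Exchange Rate).** Fix $T,\alpha,\beta,\Lambda,m$.

(i) Fix $\gamma<1$, and let

$$\lambda=\frac{\gamma^T+q}{1+q\gamma^T},\qquad\text{equivalently}\qquad \frac{1-\lambda}{1+\lambda}=\frac1{\sqrt C}\cdot\frac{1-\gamma^T}{1+\gamma^T}. \tag{11}$$

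There are $c_1,c_2>0$ such that, for all sufficiently large $k$ and all $H\in(2kT,\infty]$,

$$c_1k^{-2}\lambda^k\le\mathcal R_k\le c_2k^3\lambda^k .$$

(ii) Let $\gamma=1$, and let $k,H\to\infty$ with $kT/H\to c\in(0,\infty)$. If $c>\sqrt C$, then $\mathcal R_k$ tends to zero exponentially in $H$. If $c<\sqrt C$, then $\mathcal R_k$ stays bounded away from zero.

*Proof.* At level $k$, the square-root term in (8) vanishes as $n\to\infty$.

*(i), upper bound.* We have $q<\lambda<1$ and $\gamma^TB(1/\lambda)=1$. For large $k$, apply Lemma 2 with $R=(1-1/k)/\lambda$. Since $B'(1/\lambda)>0$, the gap $1-\gamma^TB(R)$ is of order $1/k$. Using $\Gamma_\ell\le T^3(\ell+1)^2\gamma^{\ell T}$, we obtain

$$\sum_{\ell\ge1}\Gamma_\ell e_\ell\le\frac{T^3R^{1-k}}{R-1}\sum_{\ell\ge1}(\ell+1)^2\big(\gamma^TB(R)\big)^\ell=O(k^3\lambda^k).$$

As $\Gamma$ is bounded uniformly in $H$, Theorem 1 gives the claim.

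*(i), lower bound.* On the closed unit disk,

$$\sum_{\ell\ge0}\gamma^{\ell T}B(z)^\ell=\frac{1-qz}{(1+q\gamma^T)(1-\lambda z)} .$$

Comparing coefficients of $z^k$ gives

$$\sum_{\ell\ge1}\gamma^{\ell T}\tau_{\ell,k}\ge\frac{\lambda-q}{1+q\gamma^T}\,\lambda^{k-1}.$$

Since $\gamma^T\le\lambda$ and $\tau_{\ell,k}\le1$, the terms with $\ell>2k$ total $O(\lambda^{2k})$. For large $k$, some $\ell\le2k$ therefore has $\gamma^{\ell T}\tau_{\ell,k}=\Omega(\lambda^k/k)$. Apply Theorem 2 with this $\ell$.

*(ii), $c>\sqrt C$.* Since $B(1)=1$ and $B'(1)=\sqrt C$, some $R\in(1,1/q)$ satisfies $1<B(R)<R^c$. Every nonempty block has $\ell<H/T$. Thus (6) is exponentially small in $H$, uniformly over these blocks. The other factors in (8) are polynomial in $H$, because $\Gamma\le H^3$.

*(ii), $c<\sqrt C$.* Choose $\eta\in(c/\sqrt C,1)$ and $\ell=\lfloor\eta H/T\rfloor$. Then $k/\ell\to c/\eta<\sqrt C$, and $(H-\ell T)/(\ell T+1)\to(1-\eta)/\eta>0$. By Theorem 2, it suffices to show that $\liminf\tau_{\ell,k}>0$.

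Let $X_\ell$ take the value $j/\ell$ with probability $|[z^j]B^\ell|^2$. Then $\tau_{\ell,k}^2=\Pr(X_\ell\ge k/\ell)$. Write $B(e^{i\phi})=e^{i\Phi(\phi)}$ with $\Phi$ real and smooth. For real $u$, Parseval's identity and bounded convergence give

$$\mathbb Ee^{iuX_\ell}=\frac1{2\pi}\int_0^{2\pi}e^{i\ell[\Phi(\phi+u/\ell)-\Phi(\phi)]}\,d\phi\;\longrightarrow\;\frac1{2\pi}\int_0^{2\pi}e^{iu\Phi'(\phi)}\,d\phi .$$

Hence $X_\ell$ converges in law to $\Phi'(\phi)$ with $\phi$ uniform. The function $\Phi'(\phi)=(1-q^2)/|1-qe^{i\phi}|^2$ is continuous and equals $\sqrt C$ at zero. By the portmanteau theorem, $\liminf\Pr(X_\ell>c')>0$ for every $c'<\sqrt C$. Taking $c'\in(c/\eta,\sqrt C)$ completes the proof. ∎

For uniform starts, the threshold is exact at every finite horizon.

**Corollary 1 (Uniform Starts).** Let $\alpha=\beta=1$, $T<H<\infty$, and $K=\lceil H/T\rceil$. Both minimax errors tend to zero if $N/n^{1-1/K}\to\infty$. Both stay bounded away from zero if $N/n^{1-1/K}\to0$.

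*Proof.* For the first claim, use Theorem 1 with $k=K$ and $p_\ell=w_1\cdots w_\ell$ for $\ell<K$. The bias term is zero. For the second, use Theorem 2 with $k=\ell=K-1$. Here $B(z)=z$, so $\tau_{\ell,\ell}=1$. ∎

## V. Numerical Illustration

This section evaluates the formulas above. It reports no simulations.

For $N=o(\sqrt n)$ and $H>T$, Theorem 2 with $k=\ell=1$ gives an error of at least $c_0\sqrt{1-q^2}\,\gamma^T/(T+1)$. In this range, no estimator can remove the $\gamma^T$ plateau of [1]. With uniform starts and $N\gg\sqrt n$, the bias in (8) begins only at stage $2T$. With $N\gg n^{2/3}$, it begins at stage $3T$.

In general, each additional level is asymptotically worth $\log\lambda/\log\gamma$ stages of propagation. Table I gives this quantity for the discount and depths used in the sample-size experiment of [1].

**Table I.** The rate $\lambda$ for $\gamma=0.9$, with stages gained per level in parentheses.

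| | $C=1$ | $C=4$ | $C=16$ |
|---|---|---|---|
| $T=3$ | 0.729 (3.00) | 0.855 (1.49) | 0.925 (0.74) |
| $T=5$ | 0.590 (5.00) | 0.772 (2.46) | 0.879 (1.22) |
| $T=7$ | 0.478 (7.00) | 0.700 (3.38) | 0.838 (1.68) |

The gains are close to $T/\sqrt C$, which by (11) is their limit as $\gamma\to1$.

The factor $\sqrt C$ is the cost of not knowing $\rho_0$. If $\rho_0$ is supplied, take every $j_i=1$ and divide (3) by the weights of the junction states. The first $k$ blocks are then estimated without bias, and the rate returns to $\gamma^T$.

## VI. Conclusion

Short local observations contain information about derivatives well beyond their own depth. With slightly more than $n^{1-1/k}$ observations of depth $T$, stitching reaches an effective depth of about $kT/\sqrt C$ for large $k$ and weak discounting. Exact local models and an exact critic do not improve the exponential rate.

*Limitations:* The rates are worst-case and asymptotic in the number of states. The variance constant grows with $k$ and $T$, so we do not claim a practical gain at a given sample size. The analysis requires exact state coincidences and an initial distribution that covers every state. It does not cover continuous belief states such as those in [1]. The polynomial factor in Theorem 3(i) and the critical case $c=\sqrt C$ in Theorem 3(ii) remain open.

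## Appendix

### Proof of Lemma 1

Suppose that $\xi_{i-1}$ ends at $s$. The link $\xi_i$ and its witnesses all start at $s$ with probability $(w(s)/n)^{j_i}$. Conditional on this event, $\xi_i$ is a reference continuation from $s$. Applying this for $i=1,\dots,\ell$ proves (4).

For the variance, let $d=1+|\mathbf j|$ and $Y=n^{d-1}\mathbf 1\{\text{match}\}$. Let $Z$ be the second derivative of (3). Then $\|Z\|\le\Gamma_\ell Y$, $\Gamma_\ell\le(kT)^3$, and $\mathbb EY\le\beta^{d-1}$.

A segment starts at a prescribed state with probability at most $\beta/n$. By Assumption 1(iv), it ends at a prescribed state with probability at most $\beta\Lambda^T/n$.

The matching constraints form a tree on the $d$ positions of the tuple. Fix the segments $\xi_I$ in a nonempty set $I$ of positions. Reveal the others in an order in which each is adjacent to one already known. For a match, each must have a prescribed first or last state. Hence

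$$\mathbb E[Y\mid\xi_I]\le n^{d-1}(\beta\Lambda^T/n)^{d-|I|}\le(\beta\Lambda^T)^k\,n^{|I|-1}.$$

It follows that

$$\mathbb E\big\|\mathbb E[Z\mid\xi_I]\big\|^2\le\Gamma_\ell^2\,(\beta\Lambda^T)^k\,\beta^{k}\,n^{|I|-1}.$$

This bounds the covariance, in the Frobenius inner product, of two tuples sharing exactly the positions in $I$. Such pairs form at most a fraction $(N')^{-|I|}$ of all pairs, and disjoint tuples are independent. The variance is therefore at most a constant times

$$\sum_{i=1}^{k}\frac{n^{i-1}}{(N')^{i}}\le k\Big(\frac1{N'}+\frac{n^{k-1}}{(N')^k}\Big).$$

Since $N'\ge N/(2k)$, (5) follows. ∎

### Proof of Lemma 2

We construct a function $F(z,w)$ with three properties:

- (a) $F(1,w)=1$.
- (b) $[z^j]F$ is a real polynomial in $w$ of degree at most $j$ that is divisible by $w$.
- (c) $F(\cdot,w)$ is analytic and bounded in modulus by $B(R)$ on $|z|\le R$.

Given such a function, define

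$$p_\ell(w_1,\dots,w_\ell)=\sum_{j=0}^{k-1}[z^j]\prod_{i=1}^{\ell}F(z,w_i).$$

This polynomial is admissible by (b). By (a), (c), and Cauchy's estimate, $|1-p_\ell|\le B(R)^\ell\sum_{j\ge k}R^{-j}$, which is (6).

If $\alpha=\beta=1$, take $F=zw$. Otherwise, it suffices to verify (a) and (c) for $\alpha<w<\beta$, since (6) extends to the boundary by continuity. Put

$$\sigma=\sqrt{\alpha/\beta},\qquad y=\frac{R-1}{R+1},\qquad x=\frac{R-z}{R+z}.$$

The condition $1<R<1/q$ says that $0<y<\sigma$. Substitution in (1) gives $B(R)=(\sigma+y)/(\sigma-y)$. The disk $|z|\le R$ corresponds to $\operatorname{Re}x\ge0$ together with infinity. Define

$$F=\frac{(\sigma+y)^2\,x(1-x^2)\,w}{(x+\sigma)\,Q_w(x)},$$

$$Q_w(x)=w(\sigma x+y^2)(1-x^2)+\sigma\beta(x^2-y^2)(x+\sigma).$$

*Property (a).* At $z=1$ we have $x=y$ and $Q_w(y)=wy(\sigma+y)(1-y^2)$. Hence $F=1$.

*Property (b).* At $z=0$ we have $x=1$. There $1-x^2$ vanishes, while the second term of $Q_w$ does not. Dividing by that term gives

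$$F=\frac{w\,U(z)}{1+w\,W(z)},$$

where $U$ and $W$ are real power series that do not depend on $w$ and vanish at zero. Expanding the denominator proves (b).

*Property (c).* Expanding $Q_w$ gives

$$Q_w(x)=\sigma(\beta-w)x^3+(\alpha-wy^2)x^2+\sigma(w-\beta y^2)x+y^2(w-\alpha).$$

All four coefficients are positive, because $\beta y^2<\alpha<w<\beta$. The product of the middle coefficients minus the product of the outer ones is

$$\sigma w(1-y^2)(\alpha-\beta y^2)>0 .$$

By the Routh–Hurwitz criterion, all roots of $Q_w$ have negative real part. Thus $F$ is analytic on the closed right half-plane. It vanishes at $x=0$ and at infinity.

Next, use the identity

$$1-\frac{\sigma(x^2-y^2)}{(\sigma^2-y^2)x}=\frac{(\sigma-x)(\sigma x+y^2)}{(\sigma^2-y^2)x}$$

and the factorization $\alpha-\beta x^2=\beta(\sigma-x)(\sigma+x)$ to write

$$\frac1F=\frac{\sigma-y}{\sigma+y}\cdot\frac{\sigma+x}{\sigma-x}\cdot\left[1-\frac{\sigma(x^2-y^2)}{(\sigma^2-y^2)x}\Big(1-\frac{\alpha-\beta x^2}{w(1-x^2)}\Big)\right].$$

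For nonzero imaginary $x$, the second factor has modulus one and the bracket has real part one. Hence $|F|\le(\sigma+y)/(\sigma-y)=B(R)$ on the imaginary axis. The maximum principle gives (c). ∎

### Proof of Lemma 3

Let $\omega=(\sqrt\alpha+\sqrt\beta)^2/4$ and $v(z)=\omega(1-qz)(1-q/z)$. On the unit circle, $v(z)=\omega|1-qz|^2\in[\alpha,\beta]$. For $\ell\le i\le k-1$,

$$v(z)^iB(z)^\ell=\omega^i(1-qz)^{i-\ell}(1-q/z)^i(z-q)^\ell$$

is a Laurent polynomial containing no power above $z^{k-1}$. Therefore $(1-p(v))B^\ell$ and $B^\ell$ have the same Fourier coefficients at every index $j\ge k$. Since $|B|=1$ on the circle, Parseval's identity gives

$$\tau_{\ell,k}\le\big\|(1-p(v))B^\ell\big\|_{L^2}\le\max_{[\alpha,\beta]}|1-p| .\qquad∎$$
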